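\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{dsfont,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{newrule}{Rule}

\newcommand{\Imin}{I_{\cap}^{\text{min}}}
\newcommand{\Ipm}{I_{\cap}^{\text{PM}}}
\newcommand{\Umin}{U_X^{\text{min}}}
\newcommand{\Upm}{U_X^{\text{PM}}}
\newcommand{\Up}{U_X^{+}}
\newcommand{\Um}{U_X^{-}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Signed and Unsigned Unique Information\\
along the Level Curves of a Continuous Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Milzman and Lyzinski that expresses
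the unique information of a noise-free interaction $T=g(X,Y)$, in both the
$\Imin$ and $\Ipm$ partial information decompositions (PIDs), through the
partial derivatives of $g$.
Given $T$, one predictor is a function of the other, and a single substitution
in one variable serves both PIDs.
We also repair two points in the printed statement: it omits an invertibility
assumption that its proof uses, and one constant should be $1/\pi$ rather than
$1/2$.
Without invertibility the original formulas can fail, and the same argument
yields the exact formulas that replace them.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Mutual information measures how much a pair of predictors says about a
response, but not how that information is divided between them.
The partial information decomposition (PID) of Williams and Beer \cite{WB}
makes such a division, into redundant, unique and synergistic atoms.
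The atoms depend on a choice of redundancy function, and explicit formulas are
one of the few ways to see what a given choice does.

Milzman and Lyzinski \cite{ML} found such formulas for a response $T=g(X,Y)$
determined by two continuous predictors.
Their main result \cite[Theorem~1]{ML} gives the unique information for the
unsigned $\Imin$ PID \cite{WB} and the signed $\Ipm$ PID \cite{FL} in terms of
the ratio $|\partial_y g|/|\partial_x g|$.
It underlies their account of why the two PIDs behave differently in network
inference.

In this work, we prove the theorem by conditioning on the response from the
start.
Given $T=t$, the pair $(X,Y)$ lies on a level curve of $g$, so $X$ and $Y$ are
two coordinates for one random point of that curve.
Their conditional densities therefore differ by the slope of the curve, and
this is all that either PID needs to know about the kernel.

Read literally, the printed theorem is false, so we should say exactly what is
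proved.\footnote{All numbering and comments refer to the arXiv version of
\cite{ML} from December 2021.}
Its proof uses the inverses of $g(x,\cdot)$ and $g(\cdot,y)$, whose existence
does not follow from its hypotheses.
Its last formula also has $1/2$ in place of $1/\pi$, the value correctly found
in \cite[Lemma~2]{ML}.
Theorem~\ref{thm:main} below is the full statement, with invertibility made
explicit and the constant corrected.
Sec.~\ref{sec:example} gives a counterexample without invertibility, and
Theorem~\ref{thm:fold} gives the exact formulas under the printed hypotheses
alone.

\section{Previous Work}
\label{sec:previous}

\subsection{PID of Continuous Variables}

Both $\Imin$ and $\Ipm$ were introduced for discrete variables \cite{WB,FL}.
Barrett \cite{Barrett} treated jointly Gaussian systems, and continuous
versions of other PIDs appear in \cite{Pakman,Schick}.
A recent survey is \cite{Liardi}.

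The only proof of the present theorem that we know is the one in \cite{ML}.
It first computes $p_{X,T}$ and $p_{Y,T}$ from $p_{X,Y}$ by two changes of
variables in the plane \cite[Proposition~5]{ML}.
It then expands the atoms of each PID in turn, cancelling $p_T$ and $p_{X,Y}$
each time.
The Gaussian constant comes from a supplementary lemma, which evaluates the
redundant specificity and subtracts it from an entropy.

We replace the two planar transformations by one substitution on the line, and
the separate expansions by one subtraction.
No joint density is computed, and no entropy or redundancy is evaluated.
We keep two ideas from \cite{ML}: the comparison made by $\Imin$ depends only
on $T$, and $X+Y$ and $X-Y$ are independent in the Gaussian case.
No result of that paper is assumed.

\subsection{Entropy under Deterministic Maps}

It is classical that an invertible map of the line changes differential
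entropy by its expected log-slope.
Daniu\v{s}is et al.\ \cite{Daniusis} use this to compare two variables related
by $Y=f(X)$.
Our main step is the pointwise form of that comparison, made on each level
curve.
Conditional laws on level sets are also used by Cvitkovic and Koliander
\cite{CK}, and Yang \cite{Yang} bounds conditional entropies of a response by
way of its log-derivatives.

For maps that are only piecewise invertible, Geiger and Kubin
\cite[Theorems~2 and 3]{GK} identify the lost information with the uncertainty
about which piece contained the input.
We borrow their device of labeling the pieces in Theorem~\ref{thm:fold}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Information Theory}

Logarithms are natural.
For another base, multiply each information quantity by $\log(e)$.
Expectations may be infinite, and we use
\begin{equation}
\label{eq:linear}
\EE V-\EE W=\EE[V-W],
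\end{equation}
which holds for real random variables whenever the left side is defined in
$[-\infty,\infty]$.

Suppose that $(X,T)$ and $(Y,T)$ have densities.
The \textbf{surprisal}, \textbf{conditional surprisal} and \textbf{pointwise
information} of $X$ are the almost surely finite random variables
\begin{gather*}
s_X=-\log p_X(X),\qquad s_{X|T}=-\log p_{X|T}(X|T),\\
i_X=s_X-s_{X|T},
\end{gather*}
and likewise for $Y$.
The negative part of $i_X$ is integrable, since
$\EE e^{-i_X}\le\iint p_X(x)p_T(t)\,dx\,dt=1$.
Hence the mutual information $I(T;X)=\EE i_X$ and the \textbf{specific
information}
\begin{equation}
\label{eq:specific}
I_X(T)=D\big(p_{X|T}(\cdot|T)\,\big\|\,p_X\big)=\EE[i_X\mid T]
\end{equation}
are well defined, with values in $[0,\infty]$.

We will need the substitution rule of one-variable calculus, in the following
form.

\begin{newrule}[Substitution]
\label{rule:sub}
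Let $\psi$ be an injective $C^1$ function on an open set $J\subset\RR$, with
$\psi'\ne0$ on $J$.
If $\psi$ carries a finite measure $u(x)\,dx$ on $J$ to the measure
$v(y)\,dy$, then $u(x)=v(\psi(x))\,|\psi'(x)|$ for almost every $x\in J$.
\end{newrule}

\subsection{Partial Information Decomposition}

In each PID, the unique atom of $X$ is what remains of its information after
the redundancy is removed.
We follow the continuous definitions of \cite{ML}.

\begin{defn}[Unique Information]
\label{def:atoms}
The unique information of $X$ in the $\Imin$ PID is
\begin{equation}
\Umin=\EE i_X-\EE\min\big(I_X(T),I_Y(T)\big).
\end{equation}
In the $\Ipm$ PID it is $\Upm=\Up-\Um$, where the unique
\textbf{specificity} and \textbf{ambiguity} are
\begin{align}
\Up&=\EE s_X-\EE\min(s_X,s_Y),\\
\Um&=\EE s_{X|T}-\EE\min(s_{X|T},s_{Y|T}).
\end{align}
\end{defn}

An atom is \textbf{defined} if its expectations exist in $[-\infty,\infty]$
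and no difference has the form $\infty-\infty$.
Each formula below is asserted whenever the atom on its left is defined.
We make no further assumption of finiteness.

\section{Unique Information of the $\Imin$ and $\Ipm$ PIDs along Level Curves}
\label{sec:main}

\subsection{Noise-free Interactions}
\label{sec:nfbi}

Throughout, $(X,Y)$ has a density on $\RR^2$ and $T=g(X,Y)$ for a continuous
\textbf{kernel} $g$.
The interaction is \textbf{normalized Gaussian} if $(X,Y)$ is Gaussian with
standard normal marginals and correlation $\rho\in(-1,1)$.
The hypothesis printed in \cite{ML} is the following.

\begin{condition}[Well-behaved Kernel]
\label{cond:well}
There is an open set $\OO\subset\RR^2$, containing $(X,Y)$ almost surely, on
which $g$ is $C^1$ and neither $\partial_x g$ nor $\partial_y g$ vanishes.
\end{condition}

Under this condition the densities required in Sec.~\ref{sec:prelim} exist.
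Indeed, a vertical section of $\OO$ is a countable union of open intervals, on
each of which $g(x,\cdot)$ has a $C^1$ inverse and so pulls null sets back to
null sets.
By Fubini's theorem, $(X,T)$ lies in any given planar null set with
probability zero.
The same holds for $(Y,T)$.

The inverse functions in \cite[Proposition~5]{ML} presuppose a second
condition.

\begin{condition}[Invertible Kernel]
\label{cond:inv}
On $\OO$, the kernel is injective in each argument when the other is held
fixed.
\end{condition}

By Rolle's theorem, this follows from Condition~\ref{cond:well} when $\OO$ is
convex.
It holds for both kernels studied in \cite{ML}: the linear kernel $ax+by$ with
$0<a<b$ on $\RR^2$, and the sigmoidal kernel $y/(1+e^{\alpha-x})$ on
$\{y\neq0\}$.

\subsection{Unique Information for an Invertible Kernel}

The formulas involve two log-ratios,
\begin{equation}
\Lambda=\log\frac{p_Y(Y)}{p_X(X)},\qquad
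\Delta=\log\frac{|\partial_y g(X,Y)|}{|\partial_x g(X,Y)|},
\end{equation}
and three events,
\begin{gather*}
A=\{I_X(T)\ge I_Y(T)\},\\
B=\{\Lambda\ge0\},\qquad C=\{\Delta\ge0\}.
\end{gather*}

\begin{theorem}[Unique Information, after Milzman and Lyzinski]
\label{thm:main}
Under Conditions~\ref{cond:well} and \ref{cond:inv},
\begin{align}
\Umin&=\EE\big[\one_A(\Lambda-\Delta)\big],
\label{eq:Umin}\\
\Upm&=\underbrace{\EE[\one_B\Lambda]}_{\Up}
-\underbrace{\EE[\one_C\Delta]}_{\Um}.
\label{eq:Upm}
\end{align}
For a normalized Gaussian interaction, these become
\begin{align}
\Umin&=\EE\Big[\one_A\Big(\frac{X^2-Y^2}{2}-\Delta\Big)\Big],
\label{eq:UminG}\\
\Upm&=\frac{\sqrt{1-\rho^2}}{\pi}-\EE[\one_C\Delta].
\label{eq:UpmG}
\end{align}
\end{theorem}

Geometrically, $e^{-\Delta}$ is the absolute slope of the level curve through
$(X,Y)$.
Where that curve is nearly horizontal, the response locates $Y$ much more
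precisely than $X$, and $X$ is charged with the difference as ambiguity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Condition~\ref{cond:inv}, the level set
$L_t=\{(x,y)\in\OO: g(x,y)=t\}$ is the graph of an injective function
$\psi_t$.
By the implicit function theorem, $\psi_t$ has an open domain and is $C^1$,
with $\psi_t'=-\partial_xg/\partial_yg\neq0$.
For almost every value $t$ of $T$, the conditional law of $(X,Y)$ given $T=t$
is carried by $L_t$, so that $Y=\psi_t(X)$.
Rule~\ref{rule:sub} then gives
\[
p_{X|T}(X|t)=p_{Y|T}(Y|t)\,|\psi_t'(X)|
\]
with conditional probability one.
Taking logarithms,
\begin{equation}
\label{eq:key}
s_{X|T}-s_{Y|T}=\Delta\quad\text{almost surely}.
\end{equation}
Since $s_X-s_Y=\Lambda$, it follows that $i_X-i_Y=\Lambda-\Delta$.

Each minimum in Def.~\ref{def:atoms} selects the term for $Y$ on an event $F$
and the term for $X$ off it.
Thus $\Umin$, $\Up$ and $\Um$ all have the form
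\begin{equation}
\label{eq:select}
\EE f_X-\EE[\one_F f_Y+\one_{F^c}f_X]=\EE[\one_F(f_X-f_Y)],
\end{equation}
with $(f,F)=(i,A)$, $(s,B)$ and $(s_{\cdot|T},C)$, respectively.
In the first case we have used (\ref{eq:specific}) and the fact that $A$ is
determined by $T$.
The equality in (\ref{eq:select}) is (\ref{eq:linear}).
The three differences $f_X-f_Y$ are $\Lambda-\Delta$, $\Lambda$ and $\Delta$,
which proves (\ref{eq:Umin}) and (\ref{eq:Upm}).

In the normalized Gaussian case, the variables
$Z_\pm=(X\pm Y)/\sqrt{2\pm2\rho}$ are independent standard normals, and
\[
\Lambda=\tfrac12(X^2-Y^2)=\sqrt{1-\rho^2}\,Z_+Z_-.
\]
As $\Lambda$ is symmetric and $\EE|Z_\pm|=\sqrt{2/\pi}$, we get
$\EE[\one_B\Lambda]=\frac12\EE|\Lambda|=\sqrt{1-\rho^2}/\pi$.
This proves (\ref{eq:UminG}) and (\ref{eq:UpmG}).
\end{proof}

The proof of the main theorem is now complete.
The remaining two subsections concern kernels for which the inverses used in
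\cite{ML} do not exist.

\subsection{Example: A Kernel with a Fold}
\label{sec:example}

We show that Condition~\ref{cond:well} alone implies neither (\ref{eq:Umin})
nor (\ref{eq:Upm}).
Let $X$ and $Y$ be independent standard normals, with density $\phi$ and
distribution function $\Phi$, and let
\begin{equation}
T=|2\Phi(X)-1|+\Phi(Y).
\end{equation}
Condition~\ref{cond:well} holds on $\OO=\{x\ne0\}$, where
$|\partial_xg|=2\phi(x)$ and $\partial_yg=\phi(y)$.
In particular, $\Delta=\Lambda-\log2$.

The two summands of $T$ are independent and uniform on $[0,1]$.
Given either predictor, $T$ is therefore uniform on an interval of length one,
and
\[
i_X=i_Y=-\log p_T(T)\quad\text{almost surely}.
\]
This variable is integrable, because $p_T(t)=\min(t,2-t)$ on $[0,2]$.
It follows that all the atoms in Def.~\ref{def:atoms} are finite, that
$I_X(T)=I_Y(T)$, and that $s_{X|T}-s_{Y|T}=s_X-s_Y$.
Hence
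\[
\Umin=\Upm=0.
\]
However, $A$ has probability one, so the right side of (\ref{eq:Umin}) equals
$\log2$.
The right side of (\ref{eq:Upm}) equals
\[
\EE\big[\max(\Lambda,0)-\max(\Lambda-\log2,0)\big]>0.
\]
Both formulas miss the sign of $X$, which $(Y,T)$ does not reveal.

\subsection{Unique Information for an Arbitrary Well-behaved Kernel}
\label{sec:fold}

To account for such losses, let $q_X$ be the mass that the conditional law of
$X$ given $(Y,T)$ places on the realized value of $X$.
Define $q_Y$ symmetrically.
Under Condition~\ref{cond:inv}, both equal one.

\begin{theorem}[Unique Information without Invertibility]
\label{thm:fold}
Under Condition~\ref{cond:well} alone, $q_X$ and $q_Y$ are almost surely
positive.
Eqs.~(\ref{eq:Umin})--(\ref{eq:UpmG}) hold once $\Delta$ is replaced, there
and in the event $C$, by
\begin{equation}
\widetilde\Delta=\Delta+\log\frac{q_Y}{q_X}.
\end{equation}
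In particular, they hold unchanged if $q_X=q_Y$ almost surely.
\end{theorem}

\begin{proof}
Write $\OO$ as a union of open, axis-parallel rectangles $Q_1,Q_2,\dots$, and
let $N$ be the first index with $(X,Y)\in Q_N$.
Each $Q_n$ is convex, so $L_t\cap Q_n$ is the graph of an injective $C^1$
function $\psi_{t,n}$ with derivative $-\partial_xg/\partial_yg$, as before.
Put
\begin{align*}
a_n(x,t)&=\PP(N=n\mid X=x,T=t),\\
b_n(y,t)&=\PP(N=n\mid Y=y,T=t).
\end{align*}
Given $(X,T)$, the values of $N$ and $Y$ determine each other.
Hence $q_Y=a_n(X,T)$ almost surely on $\{N=n\}$, and likewise $q_X=b_n(Y,T)$.
These are positive, since the conditional probability of an event is almost
surely positive on that event.

Given $T=t$, the laws of $X$ and $Y$ restricted to $\{N=n\}$ have densities
$a_n\,p_{X|T}$ and $b_n\,p_{Y|T}$, and $\psi_{t,n}$ carries the first to the
second.
Applying Rule~\ref{rule:sub} for each $n$ gives, almost surely,
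\[
q_Y\,p_{X|T}(X|T)=q_X\,p_{Y|T}(Y|T)\,e^{-\Delta}.
\]
This is (\ref{eq:key}) with $\widetilde\Delta$ in place of $\Delta$.
The proof of Theorem~\ref{thm:main} uses nothing about the kernel after
(\ref{eq:key}), so the rest of it applies as written.
\end{proof}

In Sec.~\ref{sec:example} we have $q_X=1/2$ and $q_Y=1$.
Thus $\widetilde\Delta=\Lambda$, and the formulas now return the correct value
of zero.

The original formulas can also survive a fold.
Take a normalized Gaussian interaction with $g(x,y)=x^2+y^2$ and
$\OO=\{xy\ne0\}$, and write $p=p_{X,Y}$.
Knowing $(X,T)$ amounts to knowing $(X,|Y|)$, so
\[
q_Y=\frac{p(X,Y)}{p(X,Y)+p(X,-Y)}.
\]
The expression for $q_X$ has $p(-X,Y)$ in place of $p(X,-Y)$, and these are
equal.
Eqs.~(\ref{eq:Umin})--(\ref{eq:UpmG}) therefore hold unchanged.
Both planar density formulas of \cite[Proposition~5]{ML} fail for this kernel,
since each counts only one of two preimages.

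\section{Concluding Thoughts}
\label{sec:conclusion}

In this work, we have reduced the unique information formulas of \cite{ML} to
the single identity (\ref{eq:key}), which compares the two predictors along a
level curve of the kernel.
The two PIDs are then built from the same two random variables, and differ only
in the order of operations.
The $\Imin$ PID averages $\Lambda-\Delta$ over each level curve and then keeps
the positive part.
The $\Ipm$ PID keeps the positive parts of $\Lambda$ and $\Delta$ separately
and then subtracts.
This is why the first atom is never negative, while the second becomes negative
once the level curves are flat enough.

\end{document}
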